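# Multiple Instance Regression: Fitting $n^\varepsilon$ of $n$ Consistent Bags of Size Two Is Hard Unless NP = RP

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much of a multiple instance regression data set can be fitted efficiently when some hyperplane is known to fit all of it. We prove two worst-case results for $n$ bags of two instances each, for every fixed $\varepsilon>0$. Unless NP = RP, no polynomial time algorithm can (1) find a hyperplane that fits more than $n^\varepsilon$ bags or (2) with labels $\pm1$ and attributes of unrestricted magnitude, find a hyperplane whose total squared error beats that of the zero prediction by more than $n^\varepsilon$. Assuming only P ≠ NP, both results hold for deterministic algorithms with $n^{1-\delta}$ in place of $n^\varepsilon$, for some $\delta>0$.

## 1. Introduction

In multiple instance regression (Ray & Page, 2001), a real valued label is attached to a bag of attribute vectors, only one of which produced it. For example, the measured activity of a drug may be due to just one conformation of its molecule. The learner seeks a linear model without being told which vector of each bag to use.

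Ray and Page showed that it is NP-complete to decide whether a hyperplane fits one instance of every bag, when bags have at most three instances. Chauhan et al. (2024) strengthened this to a constant gap. For bags of size two with labels in $[-1,1]$, they showed that it is NP-hard to bring the mean squared error below some absolute constant, even if zero error is possible. These results leave open whether a learner can always fit a substantial share of the bags.

We have two goals. The first is to determine how large that share can be. Exhaustive search fits about $\log n$ of $n$ bags in polynomial time. We show that no fixed power of $n$ can be guaranteed unless NP = RP, even with two instances per bag. Bags with one instance are handled by Gaussian elimination, so two is the least size for which this can hold. The second goal is to extend the result from exact to approximate fitting, which we do for attributes of unrestricted magnitude.

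The usual way to widen a gap is to combine several constraints into one, but this enlarges the bags. We instead derive each bag from a polynomial that takes only the values $\pm1$ on genuine solutions. Four such polynomials can be combined into a new one by a quadratic Boolean function. Our main lemma shows that this step roughly cubes the probability that a false solution passes, while it only roughly squares the dimension. After constantly many steps, that probability is below any prescribed inverse power of the dimension.

## 2. Task Definition

The data consist of $n$ **bags**. Bag $i$ has a rational label $y_i$ and two **instances** $\vec X_{i1},\vec X_{i2}\in\mathbb Q^d$. A **hyperplane** is a pair $(\mathbf b,c)\in\mathbb R^d\times\mathbb R$. Its residual on bag $i$ is

$$\operatorname{res}_i(\mathbf b,c)=\min_j\,|y_i-\vec X_{ij}\mathbf b-c|.$$

The hyperplane **fits** the bag if this residual is zero, and its **$L$-error** is $\sum_i\operatorname{res}_i(\mathbf b,c)^2$. The data are **consistent** if some hyperplane with $c=0$ fits every bag. Our negative statements allow any $c$, so the results hold with or without an intercept. Logarithms are to base 2 unless marked otherwise.

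A **$T$-gap reduction** maps a 3SAT formula to such a data set, with the following guarantees.

- If the formula is satisfiable, the data are always consistent.
- If it is unsatisfiable, no hyperplane fits more than $T(n)$ bags. A randomized reduction must achieve this with probability at least $2/3$.

**Theorem 1** *For every $\varepsilon>0$ there is a randomized polynomial time $n^\varepsilon$-gap reduction. Its output has $d\le n^\varepsilon$, and all labels and attribute values are integers of absolute value at most $n^2$.*

An algorithm that fits more than $n^\varepsilon$ bags of every consistent data set would therefore decide 3SAT with bounded error. If it ran in polynomial time, we would have NP ⊆ BPP and hence NP = RP.

The bound $n^\varepsilon$ is the limit for polynomial time reductions, in the following sense. Whether the first $T+1$ bags can all be fitted is decidable by solving $2^{T+1}$ linear systems. A polynomial time reduction with an explicit bound $T=n^{o(1)}$ would thus give a randomized algorithm for 3SAT running in time $2^{s^{o(1)}}$ on formulas of length $s$.

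Other resources give other gaps.

**Theorem 2** *(a) For some $\delta>0$ there is a deterministic polynomial time $n^{1-\delta}$-gap reduction.*

*(b) For every $\gamma$ with $\log_3 2<\gamma<1$ there is a randomized quasipolynomial time $2^{(\log n)^\gamma}$-gap reduction.*

We can also ensure that, on nearly all bags, a hyperplane does essentially no better than a constant.

**Theorem 3** *Take any of the three reductions above, with bound $T(n)$, and any rational labels with $1/n\le|y_i|\le1$ that are computable in time polynomial in $n$. The reduction can be modified to output these labels, and attribute values with polynomially many bits, so that its guarantee for unsatisfiable formulas becomes the following. For every hyperplane $(\mathbf b,c)$ there is a constant $c'\in[-1,1]$ such that all but at most $T(n)$ bags satisfy*

$$\operatorname{res}_i(\mathbf b,c)\ \ge\ |y_i-c'|-2^{-n}. \tag{1}$$

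**Corollary 4** *Consider consistent data with two instances per bag, labels $\pm1$ and arbitrary rational attributes, so that the zero hyperplane has $L$-error $n$. Unless NP = RP, for no $\varepsilon>0$ does a polynomial time algorithm always find a hyperplane with $L$-error below $n-n^\varepsilon$. For some $\delta>0$, unless P = NP, no deterministic polynomial time algorithm always finds one with $L$-error below $n-n^{1-\delta}$.*

## 3. Reduction

We start from Label Cover. An input is a bipartite multigraph $(U,V,E)$, an alphabet $\Sigma$, and a partial map $\pi_e:\Sigma\to\Sigma$ for each edge. An assignment of symbols $a_v$ to the vertices satisfies $e=(u,v)$ if $\pi_e(a_u)=a_v$. The *value* of the input is the largest fraction of edges that an assignment satisfies.

**Theorem 5 (Dinur & Steurer, 2014, Corollary 1.4)** *For every constant $C>0$, given a Label Cover input of size $N$ with $|\Sigma|\le N$, it is NP-hard to decide whether its value is $1$ or at most $(\log N)^{-C}$.*

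Any edge weights can be removed by repeating edges, at a cost absorbed by increasing $C$. Inputs of bounded size can be solved directly, so we assume throughout that $N$ is large.

Fix an integer constant $\kappa\ge3$, and put

$$\ell=\lceil\log N\rceil,\qquad K=\ell^\kappa .$$

By Theorem 5, we may assume that the value is $1$ in the *satisfiable case* and at most $1/(K\ell)$ in the *unsatisfiable case*. The reduction has one more parameter, an integer $t\ge0$ with

$$3^t\le\ell^{\kappa-2}. \tag{2}$$

Constants hidden by $O(\cdot)$ depend on $\kappa$ but not on $t$.

**Walks.** Choose a prime $q$ with $K^2\ell^2\le q\le2K^2\ell^2$. Identify the symbols of $\Sigma$ with distinct polynomials over $\mathbb F_q$ of degree less than $\ell$. A *probe* is a pair $(e,\alpha)\in E\times\mathbb F_q$.

Let $m$ be least with $q^m\ge q|E|$. Then $q^m\le q^2N$ and $m-1\le\ell$. Attach a probe to each point of $\mathbb F_q^m$, using the probes as evenly as possible. Each probe is used at most $2q^m/(q|E|)$ times.

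Form the multigraph on $\mathbb F_q^m$ in which a step adds $(\zeta,\zeta\eta,\dots,\zeta\eta^{m-1})$, for $\zeta,\eta\in\mathbb F_q$. Its eigenvectors are the additive characters. The normalized eigenvalue of a nontrivial character is the fraction of $\eta$ that are roots of a certain nonzero polynomial of degree less than $m$. It therefore lies in $[0,1/\ell]$.

A *walk* $W$ consists of a starting point and $w=\lceil3\ell/\log\ell\rceil$ steps. It visits probes $(e_0,\alpha_0),\dots,(e_w,\alpha_w)$. Let $u_j$ be the endpoint of $e_j$ in $U$. The *trace* of an assignment on $W$ is

$$\big(a_{u_0}(\alpha_0),\dots,a_{u_w}(\alpha_w)\big)\in\mathbb F_q^{w+1}.$$

Since $w\log q=O(\ell)$, there are $N^{O(1)}$ walks and $N^{O(1)}$ possible traces.

**Variables and axioms.** Each vertex $v\in U\cup V$ has a block of variables $z_{v,a}$, for $a\in\Sigma$. Each walk $W$ has a block of variables $z_{W,\tau}$, for $\tau\in\mathbb F_q^{w+1}$. There are $\nu=N^{O(1)}$ variables in all. The *axioms* are the following real polynomials.

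- **(A1)** For each block: the sum of its variables minus $1$, the polynomial $z^2-z$ for each of its variables, and the product $zz'$ of any two distinct variables in it.
- **(A2)** For each edge $e=(u,v)$ and each $a'\in\Sigma$: the polynomial $z_{v,a'}-\sum_{a:\pi_e(a)=a'}z_{u,a}$.
- **(A3)** For each $W,\tau,j,a$ with $\tau_j\ne a(\alpha_j)$: the product $z_{W,\tau}z_{u_j,a}$.

Let $J_D$ be the span of the products $fg$, where $f$ is an axiom, $g$ is a monomial and $\deg f+\deg g\le D$. Multiplication by a polynomial of degree at most $D'$ maps $J_D$ into $J_{D+D'}$.

**Tests.** We use the sort function of Ambainis (2006),

$$S(x_1,x_2,x_3,x_4)=\tfrac12\big[x_2(x_1+x_3)+x_4(x_3-x_1)\big].$$

On $\{\pm1\}^4$ exactly one of $x_1+x_3$ and $x_3-x_1$ is nonzero, so $S$ takes the values $\pm1$ there.

A random *test of level $0$* is the linear form $F=\sum_\tau\rho(\tau)z_{W,\tau}$, where $W$ is a uniform walk and the $\rho(\tau)$ are independent uniform signs. A random *test of level $t+1$* is $F=S(F_1,F_2,F_3,F_4)$, where the $F_j$ are independent tests of level $t$. We regard a test as carrying the tree that produced it. At level $t$ this tree has $4^t$ leaves, each with its own walk and signs, and $\deg F\le2^t$.

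**Lemma 6** *Every test $F$ of level $t$ satisfies $F^2-1\in J_{2^{t+1}}$.*

*Proof.* At level $0$, expand $F^2$ and use (A1). For the induction step, note that $S^2-1$ has degree four and vanishes on $\{\pm1\}^4$. Reducing it to multilinear form gives $S^2-1=\sum_j(x_j^2-1)g_j$ with $\deg g_j\le2$. Substituting $F_j$ for $x_j$ proves the claim. ∎

**Bags.** Put

$$r_t=(t+1)2^t,\qquad D_t=r_t+2^t+1 .$$

There is one attribute for each monomial of degree at most $D_t$, so

$$d\le(\nu+1)^{D_t}=2^{O(\ell(t+1)2^t)}. \tag{3}$$

Write $[p]\in\mathbb R^d$ for the coefficient vector of a polynomial $p$. Figure 1 gives the reduction.

---

**Input:** A Label Cover input and a level $t$ satisfying (2).
**Output:** $n=2^{\ell3^t}$ bags.

1. **Let** $H=4n$.
2. **For** $i=1,\dots,n$, independently:
3. &emsp;Draw a test $F$ of level $t$.
4. &emsp;Draw a polynomial $G$ of degree at most $r_t+1$, with independent uniform coefficients in $\{1,\dots,H\}$.
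5. &emsp;Draw a linear combination $Z$ of the products $fg$ spanning $J_{D_t}$, with independent uniform coefficients in $\{1,\dots,H\}$.
6. &emsp;**Let** $p_{i1}=2^{2^t}(F-1)G+Z$ and $p_{i2}=2^{2^t}(F+1)G+Z$.
7. &emsp;Output the bag with label $y_i=i$ and instances $\vec X_{ij}=[p_{ij}+y_i]$, for $j=1,2$.

*Figure 1.* The reduction.

---

In the satisfiable case, take an assignment satisfying every edge. Let $z^*$ be the $0/1$ point that indicates its symbols and its traces. All axioms vanish at $z^*$, so $Z(z^*)=0$, and $F(z^*)=\pm1$ by Lemma 6. Thus $p_{i1}(z^*)=0$ or $p_{i2}(z^*)=0$ for each $i$. If $\mathbf b$ lists the values of the monomials at $z^*$, then $(\mathbf b,0)$ fits every bag, and the data are consistent.

## 4. Analysis

Sections 4.1 to 4.3 concern the unsatisfiable case. Sections 4.4 and 4.5 deduce the results of Section 2.

### 4.1 Setup

A *pseudo-solution of degree $D$* is a real linear functional $\Lambda$ on the polynomials of degree at most $D$, such that $\Lambda(1)=1$ and $\Lambda$ vanishes on $J_D$. No positivity is assumed. Its restriction to any lower degree is also a pseudo-solution. If $\Lambda(h)\ne0$, then

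$$\Lambda_h(p)=\Lambda(hp)/\Lambda(h)$$

defines a pseudo-solution of degree $D-\deg h$. A polynomial $p$ is *$r$-null* for $\Lambda$ if $\Lambda(pg)=0$ for every $g$ of degree at most $r$.

Consider a leaf of a level $t$ test $F$, with walk $W$ and linear form $x$. Since $S$ is multilinear, we can write $F=F_0+xQ$, where $F_0$ and $Q$ are determined by the other leaves. Explicitly, $Q=1$ at level $0$. On passing from $F_j$ to $S(F_1,\dots,F_4)$, the polynomial $Q$ is multiplied by $(\partial_jS)(F_1,\dots,F_4)$. Hence $\deg Q\le2^t-1$.

The *pivots* of the leaf are the polynomials $z_{W,\tau}Q$, one for each $\tau$. They have degree at most $2^t$ and do not depend on the signs chosen at that leaf. We call $F$ **sensitive** for $\Lambda$ if some leaf has at least $K$ pivots that are not $r_t$-null for $\Lambda$.

**Lemma 7** *Fix a pseudo-solution $\Lambda$ of degree $D_t$ and a polynomial $P$ of degree at most $2^t$. For a random test $F$ of level $t$,*

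$$\Pr\big[F\text{ is sensitive and }F-P\text{ is }(r_t+1)\text{-null}\big]\le4^t2^{-K}.$$

*Proof.* Choose a leaf, and fix all random choices except its signs. Suppose that the leaf has $K$ pivots that are not $r_t$-null. Suppose also that two sign vectors $\rho,\rho'$, with linear forms $x,x'$, both make $F-P$ an $(r_t+1)$-null polynomial. Then $(x-x')Q$ is $(r_t+1)$-null. For every $\tau$ and every $g$ of degree at most $r_t$, (A1) gives

$$0=\Lambda\big((x-x')Q\,z_{W,\tau}\,g\big)=\big(\rho(\tau)-\rho'(\tau)\big)\,\Lambda(z_{W,\tau}Q\,g).$$

All degrees here are at most $D_t$. Thus $\rho$ and $\rho'$ agree at the $K$ traces whose pivots are not null. At most a $2^{-K}$ fraction of the sign vectors can therefore make $F-P$ null. Now sum over the $4^t$ leaves. ∎

### 4.2 Growth of the Gap

Put $\theta_t=2^{-\ell3^t}/(4K)$, so that $\theta_{t+1}=16K^2\theta_t^3$. Condition (2) gives $\ell3^t\le K/\ell$. For large $N$ it follows that

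$$2\cdot4^t2^{-K}\le\theta_t^2. \tag{4}$$

**Lemma 8** *In the unsatisfiable case, let $t$ satisfy (2) and let $\Lambda$ be any pseudo-solution of degree $D_t$. A random test of level $t$ fails to be sensitive for $\Lambda$ with probability at most $\theta_t$.*

*Proof.* We use induction on $t$, for all $\Lambda$ simultaneously.

*Level $0$.* For each vertex $v$, let $\Sigma_v=\{a:\Lambda(z_{v,a})\ne0\}$. This set is nonempty by (A1). Give each $v\in V$ a fixed symbol of $\Sigma_v$, and give each $u\in U$ a uniform symbol of $\Sigma_u$. By (A2), the edge $(u,v)$ is satisfied with probability at least $1/|\Sigma_u|$. The value is at most $1/(K\ell)$, so at most a $1/\ell$ fraction of the edges have $|\Sigma_u|<K$.

Call a probe $((u,v),\alpha)$ *good* if the members of $\Sigma_u$ take at least $K$ distinct values at $\alpha$. Any $K$ distinct symbols take distinct values at all but $\binom K2\ell\le q/\ell$ points $\alpha$. Hence at most a $2/\ell$ fraction of the probes are bad, and they occupy at most a $4/\ell$ fraction of $\mathbb F_q^m$.

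We use the standard bound for expander walks (Ajtai et al., 1987; Hoory et al., 2006, Theorem 3.6). If the nontrivial normalized eigenvalues of a regular multigraph have absolute value at most $\mu$, a uniform $w$-step walk stays inside a set of density $\phi$ with probability at most $(\phi+\mu)^w$. So the probability that $W$ visits no good probe is at most

$$(5/\ell)^w\le\ell^{-2w/3}\le2^{-2\ell}\le\theta_0 .$$

Suppose that probe $j$ of $W$ is good. For each $a\in\Sigma_{u_j}$, (A1) gives

$$0\ne\Lambda(z_{u_j,a})=\sum_\tau\Lambda(z_{W,\tau}z_{u_j,a}).$$

Some term of this sum is nonzero. Its pivot $z_{W,\tau}$ is not $1$-null, and $\tau_j=a(\alpha_j)$ by (A3). As $a$ varies, we obtain at least $K$ different traces $\tau$. Since $r_0=1$, the test is sensitive.

*From level $t$ to level $t+1$.* Write $k=2^t$, $r=r_t$ and $r'=r_{t+1}=2r+2k$. Let $\Lambda$ have degree $D_{t+1}=r'+2k+1$, and let $F=S(F_1,\dots,F_4)$. By independence, the probability that no $F_j$ is sensitive for $\Lambda$ is at most $\theta_t^4$. It remains to bound, for each $j$, the probability that $F_j$ is sensitive and $F$ is not.

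Define $j^*$, $A$ and $B$ by the following table.

| $j$ | $j^*$ | $A$ | $B$ |
|---|---|---|---|
| 1 | 3 | $F_2$ | $F_4$ |
| 2 | 4 | $F_3$ | $-F_1$ |
| 3 | 1 | $F_2$ | $-F_4$ |
| 4 | 2 | $F_3$ | $F_1$ |

In each row, the derivatives at $(F_1,\dots,F_4)$ are

$$\partial_jS=\tfrac12(A-B),\qquad \partial_{j^*}S=\tfrac12(A+B).$$

Fix an outcome of $F_j$ that is sensitive for $\Lambda$. Choose $K$ pivots $p_1,\dots,p_K$ at one of its leaves, and polynomials $g_1,\dots,g_K$ of degree at most $r$, such that $\Lambda(p_sg_s)\ne0$ for each $s$. Put $\Lambda^{(s)}=\Lambda_{p_sg_s}$. These are pseudo-solutions of degree at least $D_{t+1}-k-r\ge D_t$. They do not depend on the other three subtests.

We claim that if $F$ is not sensitive for $\Lambda$, then for some $s$ both of the following hold:

- **(i)** $A-B$ is $(r+1)$-null for $\Lambda^{(s)}$;
- **(ii)** $F_{j^*}$ is not sensitive for $\Lambda^{(s)}$.

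The polynomials $p_s(A-B)/2$ are $K$ pivots at one leaf of $F$, so one of them is $r'$-null for $\Lambda$. Take this $s$, and write $p=p_s$ and $g=g_s$. Then (i) holds because $r+(r+1)\le r'$.

For (ii), let $\tilde p$ be a pivot of $F_{j^*}$ whose corresponding pivot $\tilde p(A+B)/2$ of $F$ is $r'$-null for $\Lambda$. For any $\tilde g$ of degree at most $r$, we have the identity

$$2\,pg\,\tilde p\tilde g\,A^2=\big(p(A-B)\big)\cdot\big(g\,\tilde p\,\tilde g\,A\big)+\big(\tilde p(A+B)\big)\cdot\big(\tilde g\,p\,g\,A\big).$$

In each product on the right, the first factor is $r'$-null and the second has degree at most $2r+2k=r'$. So $\Lambda$ vanishes on the left side. By Lemma 6, $pg\,\tilde p\tilde g\,(A^2-1)\in J_{r'+2k}$, and therefore $\Lambda(pg\,\tilde p\tilde g)=0$. This says that $\tilde p$ is $r$-null for $\Lambda^{(s)}$.

Every leaf of $F$ has fewer than $K$ pivots that are not $r'$-null for $\Lambda$. It follows that every leaf of $F_{j^*}$ has fewer than $K$ pivots that are not $r$-null for $\Lambda^{(s)}$. This proves (ii) and the claim.

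Now fix $s$. By induction, (ii) has probability at most $\theta_t$. To bound (i), consider the two subtests that give $A$ and $B$. The probability that neither is sensitive for $\Lambda^{(s)}$ is at most $\theta_t^2$. The probability that a specified one is sensitive and (i) holds is at most $4^t2^{-K}$, by Lemma 7 with the other subtest held fixed. By (4), event (i) has probability at most $2\theta_t^2$.

With $F_j$ fixed, (i) and (ii) depend on different subtests and so are independent. Summing over $s$ and $j$ gives

$$\Pr[F\text{ is not sensitive}]\le\theta_t^4+4K\cdot2\theta_t^3\le16K^2\theta_t^3=\theta_{t+1}.\qquad∎$$

### 4.3 Number of Fitted Bags

We first treat a single hyperplane, and then all hyperplanes together.

**Lemma 9** *In the unsatisfiable case, fix a hyperplane $(\mathbf b,c)$. For all but at most one label $y$, a random bag built as in Figure 1 with label $y$ is fitted with probability at most $1/n$.*

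*Proof.* Define the linear functional $\Lambda(p)=[p]\mathbf b$, and put $\lambda_y=y(1-\Lambda(1))-c$. The bag is fitted exactly when $\Lambda(p_{ij})=\lambda_y$ for some $j$.

Given $F$, each $\Lambda(p_{ij})$ is a homogeneous linear form in the random coefficients of $G$ and $Z$. It equals $\lambda_y$ with probability at most $1/H$, unless the form is identically zero and $\lambda_y=0$. If $\lambda_y$ vanishes for at most one $y$, we are done.

Otherwise $\Lambda(1)=1$. A form can then be identically zero only if $\Lambda$ vanishes on $J_{D_t}$, making it a pseudo-solution, and one of $F\pm1$ is $(r_t+1)$-null. By Lemmas 7 and 8, this has probability at most

$$\theta_t+2\cdot4^t2^{-K}\le2\theta_t\le\frac1{2n}.$$

Adding $2/H=1/(2n)$ finishes the proof. ∎

**Lemma 10** *In the unsatisfiable case, with probability at least $3/4$, no hyperplane fits more than $2d\log n$ bags.*

*Proof.* Each instance imposes one linear equation on the $d+1$ unknowns $(\mathbf b,c)$. Consider a set $I$ of at most $d+1$ positions $(i,j)$, and condition on the bags that meet $I$. If the equations indexed by $I$ are solvable, select a solution $h_I$ by a fixed rule.

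The remaining bags are independent and have distinct labels. Set aside the at most one bag whose label is exceptional for $h_I$ in Lemma 9. The probability that $h_I$ fits at least $s$ of the rest is at most

$$\binom ns n^{-s}\le\frac1{s!}\le2^{1-s}.$$

Take $s=(d+1)(\log n+2)+3$. There are at most $(4n)^{d+1}=2^{s-3}$ sets $I$. So, with probability at least $3/4$, every $h_I$ fits at most $(d+1)+1+(s-1)\le2d\log n$ bags.

Finally, take any hyperplane. The instance equations that it satisfies form a solvable system, which is equivalent to a subsystem $I$ of at most $d+1$ equations. Then $h_I$ fits every bag that the given hyperplane fits. ∎

### 4.4 Size and Runtime

The reduction takes time polynomial in $n$ and $d$. Walks can be sampled from fair coins with total statistical error below $1/12$. This leaves success probability at least $2/3$ in Lemma 10 and does not affect the satisfiable case.

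*Proof of Theorem 1.* Take $\kappa=3$. We have $\log n=\ell3^t$, whereas $\log d=O(\ell(t+1)2^t)$ by (3). For a sufficiently large constant $t=t(\varepsilon)$, we therefore have $2d\log n\le n^\varepsilon$. Condition (2) holds for large $N$, and both $n$ and $d$ are polynomial in $N$. Lemma 10 gives the gap.

It remains to bound the entries. By induction on $t$, the polynomial $2^{2^t-1}F$ has integer coefficients, and the absolute values of the coefficients of $F$ sum to at most $\frac12(2\nu)^{2^t}$. Every coefficient of $Z$ has absolute value at most $HN^{O(1)}$. So the attribute values are integers of absolute value at most $n\,2^{O(\ell2^t)}$. This is at most $n^2$ when $t$ is large enough. ∎

*Proof of Theorem 2(a).* Take $\kappa=3$ and $t=0$. We replace the random choices by enumerations.

Naor and Naor (1993) construct, in time polynomial in the length and in $N$, a multiset of sign vectors on which every nonempty product of coordinates has mean at most $1/N$ in absolute value. Let $\rho$ range over such a multiset, with one coordinate for each trace. Expanding an indicator function into products shows that any pattern on $K$ coordinates has frequency at most $2^{-K}+1/N$. The proof of Lemma 7 then applies with this bound in place of $2^{-K}$. Lemma 8 is unaffected, because sensitivity at level $0$ depends only on $W$.

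Let $\omega$ be the number of coefficients drawn in steps 4 and 5 of Figure 1. Replace them by $\xi,\xi^2,\dots,\xi^\omega$, where $\xi\in\{1,\dots,\omega dN\}$. A nonzero homogeneous linear form in these coefficients is a nonconstant polynomial in $\xi$ of degree at most $\omega$. It takes any given value for at most a $1/N$ fraction of the $\xi$.

Output one bag for every choice of $W$, $\rho$, $\xi$ and label $y\in\{1,\dots,N\}$. The satisfiable case is as before. In the unsatisfiable case, the proof of Lemma 9 shows that every hyperplane fits at most a fraction

$$\frac1N+\frac2N+\theta_0+2\Big(2^{-K}+\frac1N\Big)\le\frac6N$$

of the bags. We have $n\le N^{C}$ for an absolute constant $C$, so $6n/N\le n^{1-\delta}$ with $\delta=1/(2C)$. Note also that $d\le n/N\le n^{1-\delta}$. ∎

*Proof of Theorem 2(b).* Choose $\kappa$ so that $1+(\kappa-2)\log_32<\gamma(\kappa-1)$, and take the largest $t$ allowed by (2). Then $\ell^{\kappa-1}/3\le\log n\le\ell^{\kappa-1}$. By (3),

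$$\log(2d\log n)=O\big(\ell^{1+(\kappa-2)\log_32}\log\ell\big),$$

which is at most $(\log n)^\gamma$ for large $N$. The running time is $2^{O(\ell^{\kappa-1})}$, and Lemma 10 gives the gap. ∎

### 4.5 Approximate Fits

We now give each bag its own scale, so that one hyperplane can make predictions of moderate size on only a few bags.

*Proof of Theorem 3.* In all three reductions, $d\le T=T(n)$ and the vectors $\vec v_{ij}=[p_{ij}]$ are integral. Let $\Delta\ge1$ bound the absolute values of their entries, and put

$$\Gamma=(d\Delta)^d,\qquad \Omega=2^n,\qquad M=5d\Gamma\Omega^2 .$$

The new bag $i$ has the prescribed label $y_i$ and the instances $y_i\vec R_{i1}$ and $y_i\vec R_{i2}$, where

$$\vec R_{ij}=[1]+M^i\vec v_{ij}.$$

These vectors have polynomially many bits. In the satisfiable case, the hyperplane of Section 3 still fits every bag.

Suppose that no hyperplane fits more than $T$ of the original bags. We use two facts.

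1. If one vector $\vec v_{ij}$ is chosen from each of more than $T$ bags, the span of the chosen vectors contains $[1]$. Otherwise some $\mathbf b$ with $[1]\mathbf b=1$ would annihilate them all, and $(\mathbf b,0)$ would fit those original bags.
2. If $[1]$ or some $\vec v_{ij}$ lies in the span of a family of the vectors $\vec v$, it is a combination of at most $d$ of them with coefficients of absolute value at most $\Gamma$. This follows from Cramer's rule.

We claim that, for every $\mathbf b$, at most $T$ bags have an index $j$ with

$$1/\Omega\le|\vec R_{ij}\mathbf b|\le\Omega. \tag{5}$$

Suppose instead that this holds for a set $I$ of more than $T$ bags, with corresponding vectors $\vec v_i$. Put $\beta=[1]\mathbf b$. Then $|\vec v_i\mathbf b|\le(\Omega+|\beta|)/M$ for $i\in I$. The two facts give

$$|\beta|\le\frac{d\Gamma(\Omega+|\beta|)}M=\frac{\Omega+|\beta|}{5\Omega^2},$$

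so $|\beta|\le1/(2\Omega)$. Hence

$$\frac1{2\Omega}\le M^i|\vec v_i\mathbf b|\le2\Omega\qquad(i\in I).$$

Since $|I|>d$, some $\vec v_i$ lies in the span of the chosen vectors with larger indices. For this $i$, the second fact gives

$$M^i|\vec v_i\mathbf b|\le\frac{2\Omega\,d\Gamma}M=\frac2{5\Omega}<\frac1{2\Omega}.$$

This contradiction proves the claim.

Now let $(\mathbf b,c)$ be any hyperplane, and let $c'$ be the point of $[-1,1]$ nearest to $c$. Then $|y_i-c'|\le\min\{2,|y_i-c|\}$. If instance $j$ of bag $i$ causes (1) to fail, the triangle inequality gives

$$|y_i\vec R_{ij}\mathbf b|>1/\Omega\qquad\text{and}\qquad|y_i\vec R_{ij}\mathbf b+c|\le3 .$$

If $|c|\le6$, then $1/\Omega\le|\vec R_{ij}\mathbf b|\le9n$, so (5) holds for $\mathbf b$. If $|c|>6$, then $\frac12\le|\vec R_{ij}\mathbf b/c|\le\frac32n$, so (5) holds for $\mathbf b/c$. In either case at most $T$ bags violate (1). ∎

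*Proof of Corollary 4.* Apply Theorem 3 with $y_i=(-1)^i$. For $c'\in[-1,1]$ we have $\sum_i(y_i-c')^2\ge n-2$, and each term is at most $4$. A bag satisfying (1) has squared residual at least $(y_i-c')^2-4\cdot2^{-n}$. So whenever the guarantee for unsatisfiable formulas holds, every hyperplane has $L$-error at least $n-4T-3$. The first statement follows from Theorem 1 with $\varepsilon/2$. The second follows from Theorem 2(a) on halving its $\delta$. ∎

The same proof applies if each bag's squared error is capped at $4$. The hardness is therefore not caused by a few bags with very large errors.

## 5. Related Work

The closest work is that of Chauhan et al. (2024), which gives the strongest earlier bound for this task that we know. They prove a constant gap in mean squared error for consistent bags of size two with labels in $[-1,1]$. For the same problem, Corollary 4 raises the constant to $1-o(1)$, and the zero hyperplane attains $1$. Our corollary uses exponentially large predictions on non-primary instances, so it does not address data on which all predictions are promised to be bounded. Theorem 1 needs only polynomially bounded integers. On the positive side, Gupta and Saket (2025) give efficient learners for random bags with Gaussian instances and a uniformly chosen primary instance.

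With one instance per bag, fitting the most bags amounts to finding a largest feasible subsystem of linear equations. Polynomial gaps for that problem are due to Amaldi and Kann (1995) and Arora et al. (1997). Feige and Reichman (2004) obtained the factor $n^{1-\varepsilon}$ unless NP ⊆ BPP. Their hard systems are necessarily infeasible, whereas our data are consistent in the satisfiable case.

Håstad et al. (1993) proved nearly linear gaps for general quadratic equations over the rationals and the reals. A bag of size two is a quadratic equation that factors into two affine forms, and taking linear combinations of equations destroys this property. Arvind and Guruswami (2021) study factored equations over $\mathbb F_2$, where the threshold for satisfiable systems is the constant $3/4$.

Several of our tools come from earlier work.

- The sort function is due to Ambainis (2006). Its $t$-fold composition has degree $2^t$, yet $3^t$ inputs must be fixed to make it constant. O'Donnell et al. (2014) used this gap in their study of parity complexity, and their work suggested our recursion.
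- Decoding a Label Cover assignment from the supports of a linear solution follows Arora et al. (1997). Theorem 5 builds on Moshkovitz and Raz (2010).
- Pseudo-solutions are the designs of Nullstellensatz proof complexity (Beame et al., 1998). Conditioning such functionals is familiar from convex hierarchies (Barak et al., 2011). Linearizing polynomial equations is a common device in hardness proofs (see, for example, Bhattiprolu et al., 2025).
- Our expander is a form of the powering construction of Alon et al. (1992).
- Amplifying a gap and then sampling constraints follows the plan of Feige and Reichman (2004). Lemma 10 is a sample compression argument (Floyd & Warmuth, 1995).

The main new step is Lemma 8. It shows that the gap between $2^t$ and $3^t$ persists against arbitrary signed functionals whose degree is only $O((t+1)2^t)$.

## 6. Conclusion and Future Work

We have shown that, unless NP = RP, the promise of a perfect fit does not let a polynomial time algorithm fit even $n^\varepsilon$ of $n$ bags of size two in the worst case. When attribute values may be very large, the same construction shows that the squared error of a constant prediction is essentially the best that an efficiently found hyperplane can guarantee.

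Two questions remain. Our deterministic reduction gives only the bound $n^{1-\delta}$, and we do not know whether Theorem 1 can be derandomized. Also, the exponent $\log_32$ in Theorem 2(b) comes from the sort function. Another Boolean function might lower it, provided that an analogue of Lemma 8 holds.

## References

Ajtai, M., Komlós, J., & Szemerédi, E. (1987). Deterministic simulation in LOGSPACE. *Proceedings of the ACM Symposium on Theory of Computing*, 132–140.

Alon, N., Goldreich, O., Håstad, J., & Peralta, R. (1992). Simple constructions of almost k-wise independent random variables. *Random Structures and Algorithms*, *3*, 289–304.

Amaldi, E., & Kann, V. (1995). The complexity and approximability of finding maximum feasible subsystems of linear relations. *Theoretical Computer Science*, *147*, 181–210.

Ambainis, A. (2006). Polynomial degree vs. quantum query complexity. *Journal of Computer and System Sciences*, *72*, 220–238.

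Arora, S., Babai, L., Stern, J., & Sweedyk, Z. (1997). The hardness of approximate optima in lattices, codes, and systems of linear equations. *Journal of Computer and System Sciences*, *54*, 317–331.

Arvind, V., & Guruswami, V. (2021). CNF satisfiability in a subspace and related problems. arXiv:2108.05914.

Barak, B., Raghavendra, P., & Steurer, D. (2011). Rounding semidefinite programming hierarchies via global correlation. *Proceedings of the IEEE Symposium on Foundations of Computer Science*.

Beame, P., Cook, S., Edmonds, J., Impagliazzo, R., & Pitassi, T. (1998). The relative complexity of NP search problems. *Journal of Computer and System Sciences*, *57*, 3–19.

Bhattiprolu, V., Guruswami, V., Lee, E., & Ren, X. (2025). Inapproximability of finding sparse vectors in codes, subspaces, and lattices. arXiv:2410.02636.

Chauhan, K., Saket, R., Applebaum, L., Badanidiyuru, A., Giri, C., & Raghuveer, A. (2024). Generalization and learnability in multiple instance regression. *Proceedings of the Conference on Uncertainty in Artificial Intelligence*, PMLR *244*, 603–618.

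Dinur, I., & Steurer, D. (2014). Analytical approach to parallel repetition. *Proceedings of the ACM Symposium on Theory of Computing*. Numbering follows arXiv:1305.1979.

Feige, U., & Reichman, D. (2004). On the hardness of approximating Max-Satisfy. *Electronic Colloquium on Computational Complexity*, TR04-119.

Floyd, S., & Warmuth, M. (1995). Sample compression, learnability, and the Vapnik-Chervonenkis dimension. *Machine Learning*, *21*, 269–304.

Gupta, A., & Saket, R. (2025). Learning algorithms for multiple instance regression. *Proceedings of the Conference on Uncertainty in Artificial Intelligence*, PMLR *286*, 1600–1615.

Håstad, J., Phillips, S., & Safra, S. (1993). A well-characterized approximation problem. *Information Processing Letters*, *47*, 301–305.

Hoory, S., Linial, N., & Wigderson, A. (2006). Expander graphs and their applications. *Bulletin of the American Mathematical Society*, *43*, 439–561.

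Moshkovitz, D., & Raz, R. (2010). Two-query PCP with subconstant error. *Journal of the ACM*, *57*(5).

Naor, J., & Naor, M. (1993). Small-bias probability spaces: Efficient constructions and applications. *SIAM Journal on Computing*, *22*, 838–856.

O'Donnell, R., Sun, X., Tan, L.-Y., Wright, J., & Zhao, Y. (2014). A composition theorem for parity kill number. *Proceedings of the IEEE Conference on Computational Complexity*. arXiv:1312.2143.

Ray, S., & Page, D. (2001). Multiple instance regression. *Proceedings of the International Conference on Machine Learning*, 425–432.
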